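# Processing networks: a short proof of the basis structure theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

In a processing network the flows leaving or entering certain nodes must stand in fixed proportions. Assuming that the transportation arcs connect all nodes, Koene showed that every basis consists of:

1. a spanning tree, made of transportation arcs and one representative arc of each active process;
2. $m_i-1$ further arcs of each process $i$, where $m_i$ is the number of arcs of that process.

A short proof is given under the same assumption. The proportionality rows are struck from the basis matrix one at a time, each together with a column, so that the matrix stays nonsingular. The columns that remain are the tree.

## 1. Introduction

A processing network is a flow network in which some nodes divide their throughput (refining) or collect it (blending) in prescribed ratios. Because of these extra equations a simplex basis has more arcs than a spanning tree. Koene [7] proved that, if the transportation arcs connect all nodes, the surplus can be distributed exactly over the processes: removing $m_i-1$ suitable arcs of each process $i$ from the basis leaves a spanning tree. Primal simplex methods for these networks were subsequently developed in [8] and [2].

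The proof in [7] builds the tree up from the basic transportation arcs. It counts the components formed by these arcs, and it derives an inequality of Hall type for every set of active processes. It then chooses representative arcs arbitrarily and repairs the choice in an auxiliary graph. An outer induction lowers the number of components of that graph, and each of its steps needs an inner search through a growing family of cycles.

The proof below starts from the whole basis and lets each proportionality equation remove one arc. It needs no component count, no inequality, no auxiliary graph and no separate treatment of active and inactive processes, and no choice is ever revised. Its one tool is the expansion of a determinant along a row. The intermediate results of [7] follow afterwards as consequences.

This comparison is with [7], whose proof is the simplest earlier one known to me. I have not been able to examine the full texts of [2] and [8].

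Section 2 fixes the notation and Section 3 recalls related results. The proof is in Section 4, and the theorem is stated with its consequences in Section 5.

## 2. Mathematical formulation

The model is that of [7]. Let $G(N,A)$ be a directed graph with $n\ge 2$ nodes. Directions are ignored when speaking of cycles, trees and connectedness.

A set $PN\subseteq N$ of *processing nodes*, or *processes*, is given. For $i\in PN$, the set $PA(i)$ consists of the arcs leaving $i$ if $i$ is a refining node, and of the arcs entering $i$ if it is a blending node. These sets are pairwise disjoint, and $m_i:=|PA(i)|\ge 2$. Each $a\in PA(i)$ has a prescribed fraction $\alpha_a>0$, and the fractions of a process sum to one. Arcs in some $PA(i)$ are *processing arcs*. The others form the set $TA$ of *transportation arcs*.

Choose a *representative arc* $r_i$ in each $PA(i)$. A flow $x$ has to satisfy

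$$\sum_{a\text{ leaving }v}x_a-\sum_{a\text{ entering }v}x_a=b_v\qquad v\in N,\tag{1}$$

$$\frac{\alpha_a}{\alpha_{r_i}}\,x_{r_i}-x_a=0\qquad i\in PN,\ a\in PA(i)-\{r_i\}.\tag{2}$$

Costs and capacity bounds play no part in what follows.

A *basis* is a maximal set $B\subseteq A$ whose columns in the coefficient matrix of (1)–(2) are linearly independent. Process $i$ is *active* if $PA(i)\subseteq B$.

The bases are determined by the null space of the coefficient matrix. This has two consequences.

- The bases do not depend on the representative arcs, since for every choice (2) says that $x_a/\alpha_a$ is constant on each $PA(i)$. So the representatives may be chosen anew once $B$ is given.
- The rows of (1) sum to zero, so the row of one fixed node $s$ may be dropped without changing the bases.

Let $M$ be the coefficient matrix without the row of $s$. It has $n-1$ *node rows*, and $m_i-1$ *process rows* for each process $i$. The rows of process $i$ are zero outside the columns $PA(i)$. The submatrix formed by the columns in $B$ is written $M_B$.

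## 3. Basis structure in pure networks and networks with side constraints

One textbook fact about pure networks is needed (see [1]).

**Lemma 1:** If the node rows restricted to a set $F$ of $n-1$ arcs form a nonsingular matrix, then $F$ is a spanning tree.

**Proof:** A unit flow around a cycle in $F$ would be a nonzero null vector of this matrix. So $F$ has no cycle, and $n-1$ arcs without a cycle on $n$ nodes form a spanning tree. □

Simplex methods for networks with general side constraints split a basis into a network part and a small working basis [3,4]. For side constraints that link pairs of arcs, a basis characterization is given in [6]. In the present problem it is not enough to find some spanning tree inside the basis. The tree has to leave over exactly $m_i-1$ basic arcs of every process.

The linear algebra used to achieve this is classical. By Laplace expansion, any partition of the rows of a nonsingular matrix can be matched by a partition of the columns so that the diagonal blocks are nonsingular. Greene's multiple exchange theorem [5] is the matroid version of this principle, and it is a basic tool in the theory of mixed matrices [9]. The contribution of this note is to observe that the one-row case already gives Koene's theorem. None of these results is assumed below.

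## 4. Basis structure in processing networks

As in [7], assume from now on that the graph $G^*(N,TA)$, formed by all nodes and the transportation arcs, is connected.

### 4.1. The basis matrix

**Lemma 2:** The rows of $M$ are linearly independent. Hence $M_B$ is square and nonsingular for every basis $B$.

**Proof:** Take a vanishing linear combination of the rows. Let $\pi_v$ be the multiplier of the row of node $v$, and put $\pi_s=0$. The column of a transportation arc $(u,v)$ gives $\pi_u=\pi_v$, so $\pi=0$ by connectedness. Each process row has an entry $-1$ in a column where all other process rows are zero, so its multiplier vanishes too. □

### 4.2. Striking out the process rows

**Lemma 3:** For every basis $B$ there are sets $D_i\subseteq B\cap PA(i)$ with $|D_i|=m_i-1$, $i\in PN$, such that $F:=B-\bigcup_i D_i$ is a spanning tree.

**Proof:** Expand $\det M_B\neq0$ along a process row. Some term is nonzero, so this row has a nonzero entry with a nonzero cofactor. Strike out the row and the column of that entry. The remaining matrix is again nonsingular, so the step can be repeated until no process row is left.

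A row of process $i$ has nonzero entries only in the columns $PA(i)$. The $m_i-1$ rows of process $i$ have therefore taken with them a set $D_i$ of $m_i-1$ arcs of $B\cap PA(i)$. The final matrix is nonsingular and consists of the $n-1$ node rows restricted to $F$. By Lemma 1, $F$ is a spanning tree. □

As an illustration, take nodes $1,2,3$ and $s=3$. Let node 1 refine in equal parts over $a=(1,2)$ and $b=(1,3)$, with representative $a$. Let $c=(2,1)$ and $d=(2,3)$ be transportation arcs. For the basis $B=\{a,b,c\}$, with the columns in this order,

$$M_B=\begin{bmatrix}1&1&-1\\-1&0&1\\1&-1&0\end{bmatrix}.$$

The last row is the process row. Its entry in column $a$ has cofactor 1, and its entry in column $b$ has cofactor 0. So $a$ is struck out and the tree is $\{b,c\}$. The initial representative $a$, which forms a cycle with $c$, gives way to $b$.

## 5. Conclusion

**Theorem** (Koene [7])**:** Let $G^*(N,TA)$ be connected and let $B$ be a basis. The representative arcs can be chosen so that $B$ is the disjoint union of:

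1. a spanning tree of $G(N,A)$, consisting of the transportation arcs in $B$ and the representative arcs of the active processes;
2. the $m_i-1$ nonrepresentative arcs of $PA(i)$, for each $i\in PN$.

**Proof:** Take $D_i$ and $F$ from Lemma 3, and let the new representative $r_i$ be the one arc of $PA(i)$ outside $D_i$. The tree $F$ consists of the transportation arcs in $B$ and those $r_i$ that lie in $B$. Since $D_i\subseteq B$, we have $r_i\in B$ exactly when $i$ is active. □

The other properties of a basis established in [7] (Lemmas 1–5 there) can now be read off. A basis contains no cycle of transportation arcs, it has $n-1+\sum_i(m_i-1)$ arcs, and it misses at most one arc of each process. If $q$ processes are active, deleting their representatives from $F$ leaves $q+1$ trees of transportation arcs. Contract each of these trees to a point. The representatives of a nonempty set $S$ of active processes then form a forest with $|S|$ arcs, so the processes in $S$ meet at least $|S|+1$ of the trees.

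Connectedness of $G^*(N,TA)$ was used only in Lemma 2, so the conclusion of the theorem holds whenever the rows of $M$ are independent. This condition is also necessary, because the conclusion makes $|B|$ equal to the number of rows of $M$.

Finally, write (2) with the new representatives and put $D=\bigcup_i D_i$. Let $E_F$ and $E_D$ be the node rows restricted to $F$ and $D$, and let $R$ be the process rows restricted to $F$. With a suitable ordering, the basis matrix becomes

$$M_B=\begin{bmatrix}E_F&E_D\\ R&-I\end{bmatrix},$$

where $E_F$ is the nonsingular matrix of the spanning tree, and $R$ is zero outside the columns of the representatives of active processes.
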